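# How Many Prices Does Storage Need? An Exact Count for Rolling-Window Dispatch with Linear Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pricing of energy storage resources (ESRs) under rolling-window dispatch is studied. Chen, Tong and Guo showed that no uniform price removes all lost opportunity costs (LOC) when the realized dispatch meets certain conditions. Here those conditions are replaced by a necessary and sufficient condition on the ESRs themselves. The setting is a single bus with generic linear ESR bids, common efficiencies, windows of at least three intervals, a sufficiently wide and fine stack of generation offers, and demands and forecasts with uniformly full support. Call two ESRs compatible if each can fill or empty in one interval and their bids are nested. With probability exponentially close to one, every price shared by two incompatible ESRs leaves an LOC that is linear in the horizon, even if the price is chosen in hindsight. Conversely, pairwise compatible ESRs always admit a shared price with zero LOC, provided that ties are broken in merit order and no ESR is scheduled to charge and discharge at once. This determines the exact number of prices that a fleet needs. If prices are set in real time and no generation offer ties with an ESR bid, every ESR needs its own price.

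## I. Introduction

Real-time markets schedule storage by solving a short look-ahead problem, implementing its first interval, and solving again with new forecasts. An ESR that follows the resulting instructions may earn less than it could have earned at the same prices by scheduling itself. The shortfall is its lost opportunity cost, which has to be covered by an uplift.

Chen, Tong and Guo [1] identified two extremes. A single price for all ESRs can fail to remove LOC. Temporal locational marginal pricing (TLMP), which gives each of the $M$ ESRs its own price, always removes it. Their impossibility result [1, Theorem 1] applies when two ESRs with different bids are marginal in the same interval and neither reaches a state-of-charge (SOC) limit for the rest of the horizon. In their simulations this happened in 3.4% to 85.8% of the runs, depending on the horizon.

Three questions remain. For which fleets does uniform pricing fail? How likely and how large is the failure? If one price is too few, are $M$ prices needed? This paper answers these questions for linear bids and long horizons.

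### A. Related Work

The impossibility of zero-LOC uniform pricing was proved for ramp-limited generators in [2] and for ESRs in [1]. Chen and Tong [3] extended it to scenario-based dispatch under conditions of the same type, and they remarked that the probability of these conditions appears intractable. These results are the closest to ours. They give sufficient conditions on a realized dispatch and conclude that the LOC is nonzero.

Uniform prices that reduce uplifts are designed in [4]–[6]. Recent work treats make-whole payments, a different uplift that only covers losses. A uniform adder removes them for generators [7]. With storage, Yu, Liu and Chen [8] characterize the realized dispatches for which a uniform price removes them in a given interval. We know of no earlier characterization of the fleets that admit a zero-LOC price, and of no determination of the number of prices needed.

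Two standard ideas are used below. One is that a cheaper redispatch bounds the total LOC from below at every price, which underlies convex hull pricing [9]. The other is to certify a storage schedule by a multiplier that changes only at SOC limits; see, for example, [10].

### B. Summary of Contributions

There are three contributions, all for the model of Section II.

First, under assumptions (A1) and (A2) on offers and forecasts, a price shared by two incompatible ESRs leaves an LOC of order $T$ over $T$ intervals, except with exponentially small probability (Theorem 1). No condition is placed on the realized dispatch.

Second, under merit-order tie-breaking and without simultaneous charging and discharging, we construct a zero-LOC price for any pairwise compatible group (Theorem 2). The two theorems together give the exact number of prices needed (Corollary 1).

Third, under a further no-tie assumption (A3), even compatible ESRs cannot share a price that is set in real time (Theorem 3). In this setting, the fully individual prices of TLMP are unavoidable.

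## II. Dispatch and Pricing Models

Consider $M\ge2$ ESRs at a single bus over intervals $1,\dots,T$. As in [1], they have common efficiencies $\xi^C,\xi^D\in(0,1]$, and $\xi=\xi^C\xi^D$. Let $x_{it}$ and $y_{it}$ be the energy added to and removed from ESR $i$ in interval $t$. Its net injection is $\xi^Dy_{it}-x_{it}/\xi^C$. With the SOC measured from its lower limit, the constraints are

$$
E_{it}=E_{i,t-1}+x_{it}-y_{it},\quad 0\le E_{it}\le B_i,\quad 0\le x_{it}\le r_i^C,\quad 0\le y_{it}\le r_i^D, \tag{1}
$$

where $B_i,r_i^C,r_i^D>0$. The initial SOCs are arbitrary.

ESR $i$ bids a constant marginal cost $c_i^D$ for discharging and a constant marginal benefit $c_i^C$ for charging. Its bid-in cost in interval $t$ is $\alpha_iy_{it}-\beta_ix_{it}$, where

$$
\alpha_i=\xi^Dc_i^D,\qquad \beta_i=c_i^C/\xi^C .
$$

We call $w_i=\alpha_i-\beta_i$ its *cycling cost*. We assume throughout that $0<c_i^C<\xi c_i^D$. The second inequality is the bid condition of [1] and says that $w_i>0$. We also assume that the bids are *generic*: the $2M$ bids are distinct, and so are the $M$ cycling costs.

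Ramp-limited generators $n=1,\dots,N$ have convex costs $f_n:\mathbb R\to\mathbb R$ and finite capacities. All other supply has an aggregate convex cost $G:\mathbb R\to\mathbb R$. This includes load shedding and curtailment at finite penalties, so every window is feasible.

At time $t$ the operator receives a net-demand vector $D_t=(\hat d_t,\dots,\hat d_{t+W-1})$ whose first entry is exact. Starting from the current *state*, that is, the SOCs and the last generator outputs, it solves

$$
\begin{aligned}
\text{minimize}\quad&\sum_{\tau=t}^{t+W-1}\Big(G(g_\tau)+\sum_nf_n(g_{n\tau})+\sum_i(\alpha_iy_{i\tau}-\beta_ix_{i\tau})\Big)\\
\text{subject to}\quad&\lambda_\tau:\ \ g_\tau+\sum_ng_{n\tau}+\sum_i(\xi^Dy_{i\tau}-x_{i\tau}/\xi^C)=\hat d_\tau,\\
&\text{(1) and the generators' capacity and ramp limits.}
\end{aligned}\tag{2}
$$

Only interval $t$ is binding. By convex duality, a multiplier vector $\lambda$ exists, and in every optimal plan each resource's schedule is a *best response*: it maximizes that resource's profit over the window at the prices $\lambda$. Conversely, best responses to a price vector that together meet the demand form an optimal plan, and that vector is a multiplier.

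Problem (2) may have several solutions. We say that ties are broken *in merit order* if the operator selects an optimal plan with the smallest bid-in cost in the binding interval.

## III. Dispatch-Following Incentives under a Shared Price

### A. Lost opportunity cost

A *price* is a sequence $\pi=(\pi_t^D,\pi_t^C)_{t\le T}$ of settlement rates for discharging and charging. The uniform prices of [1] have $\pi^D=\pi^C$, while TLMP allows the two rates to differ. Put $s_t=\xi^D\pi_t^D$ and $b_t=\pi_t^C/\xi^C$. The profit of ESR $i$ from a schedule $(x,y)$ is

$$
\Pi_i(\pi;x,y)=\sum_{t=1}^T\big((s_t-\alpha_i)y_t+(\beta_i-b_t)x_t\big).
$$

If $(x_i,y_i)$ is its realized dispatch, then

$$
\mathrm{LOC}_i(\pi)=\max_{(x,y)\text{ satisfying (1)}}\Pi_i(\pi;x,y)-\Pi_i(\pi;x_i,y_i). \tag{3}
$$

As in [1], the maximum allows simultaneous charging and discharging. Forbidding this does not change the maximum when $\xi\pi_t^D\le\pi_t^C$ for all $t$, since netting the two actions then raises the profit. This covers all nonnegative uniform prices.

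### B. Conditions under which a price cannot be shared

**Definition.** ESR $i$ is *fast* if $\min(r_i^C,r_i^D)\ge B_i$, and *slow* otherwise. Write $i\prec j$ if

$$
c_j^C<c_i^C<c_i^D<c_j^D .
$$

Two ESRs $i$ and $j$ are *compatible* if both are fast and either $i\prec j$ or $j\prec i$.

The lower bounds use two assumptions on the market. The constants $\delta,\bar p>0$ in the first are fixed in Appendix A. They depend only on the ESR bids, the efficiencies and $W$.

**(A1) Wide and fine offers.** For every open interval $J\subset(0,\bar p)$ of length $\delta$, the set $\{g:G'(g)\in J\}$ has positive measure.

**(A2) Uniformly full support.** There is an integer $\ell\ge0$ such that, for every sufficiently large $R$, some $\rho>0$ has the following properties for all $t$.

1. Given the history before $t$, the vector $D_t$ has density at least $\rho$ on the cube $[-R,R]^W$ whenever the preceding $\ell$ vectors lie in that cube.
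2. Given the history up to $t$, the vectors $D_{t+\ell+1},\dots,D_{t+2\ell}$ all lie in the cube with probability at least $\rho$.

Assumption (A1) holds for a continuous marginal cost curve that covers $(0,\bar p)$, and for a stack of linear offers with small enough price gaps over that range.

Assumption (A2) holds with $\ell=W-1$ for independent nondegenerate Gaussian demands with periodic means and variances, when the Gaussian forecast errors of [1] are drawn afresh in each window. In that model, the vectors from $D_{t+W}$ on are independent of the history up to $t$. Given the past, $D_t$ is a nondegenerate Gaussian whose mean is affine in the preceding $W-1$ vectors.

**Theorem 1 (Shared prices and LOC).** *Let $W\ge3$, assume (A1), and fix any tie-breaking rule. Let $u$ be the smallest positive number among all $B_i$, $r_i^C$, $r_i^D$, $B_i-r_i^C$ and $B_i-r_i^D$. Let $K=\max_i\lceil B_i/\min(r_i^C,r_i^D)\rceil$.*

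*(a) For any two incompatible ESRs $i$ and $j$, there are demands and forecasts under which every price $\pi$ satisfies*

$$
\mathrm{LOC}_i(\pi)+\mathrm{LOC}_j(\pi)\ge u\,|w_i-w_j|\left\lfloor\frac{T}{3K+2}\right\rfloor .
$$

*(b) If (A2) also holds, there are constants $c,C>0$, independent of $T$, such that with probability at least $1-Ce^{-cT}$,*

$$
\mathrm{LOC}_i(\pi)+\mathrm{LOC}_j(\pi)\ge cT
$$

*for all incompatible pairs $i,j$ and all prices $\pi$ simultaneously.*

The proof is in Appendix A. In effect, the argument of [1] shifts output between two ESRs once, so both need SOC room until the end of the horizon. We instead find a complete cycle of one ESR that the other could have performed more cheaply. Such an exchange restores both SOCs. Later events cannot undo it, and the gains from different cycles add up.

The dependence on $|w_i-w_j|\,T$ in (a) is of the right order. Under the constant price $(c_i^D,c_i^C)$, ESR $i$ has zero LOC. The profit of ESR $j$ is then $(\alpha_i-\alpha_j)(E_{j0}-E_{jT})+(w_i-w_j)\sum_tx_{jt}$, so for every dispatch

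$$
\mathrm{LOC}_j\le|w_i-w_j|\,r_j^C\,T+|\alpha_i-\alpha_j|B_j .
$$

In particular, Theorem 1(b) fails if the cycling costs are allowed to coincide.

## IV. The Number of Prices Needed

Incompatibility is the only obstruction to sharing a price.

**Theorem 2 (A zero-LOC price for compatible ESRs).** *Suppose that ties are broken in merit order and that no selected plan has an ESR charging and discharging in the same interval. Let $S$ be a single ESR or a set of pairwise compatible ESRs. For every $W$ and all demands and forecasts, there is a price with $\pi^D=\pi^C>0$ under which every ESR in $S$ has zero LOC.*

The proof, in Appendix B, computes the price by one backward pass over the realized dispatch. The absence of simultaneous charging and discharging is also assumed in [1]. It is automatic when the multipliers of (2) are nonnegative, for example when curtailment is free.

Let $M_{\rm slow}$ be the number of slow ESRs. Let $L$ be the largest number of fast ESRs that can be listed so that both $c^C$ and $c^D$ increase along the list. Define

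$$
\kappa=M_{\rm slow}+L .
$$

**Corollary 1 (Exact number of prices).** *Under the hypotheses of Theorem 2, $\kappa$ prices always suffice to give every ESR zero LOC. Under the hypotheses of Theorem 1(b), with probability at least $1-Ce^{-cT}$, every assignment of fewer than $\kappa$ prices to the ESRs leaves a total LOC of at least $cT$.*

When both sets of hypotheses hold, uniform pricing therefore obeys a zero-one law. If $\kappa=1$, a zero-LOC uniform price always exists. Otherwise it exists only with exponentially small probability.

Batteries with durations of hours are slow in a five-minute market, and for such fleets $\kappa=M$. At the other extreme, suppose that all ESRs are fast, and that their charging and discharging bids are drawn independently from two continuous distributions consistent with Section II. Then $\kappa$ is the length of the longest increasing subsequence of a uniform random permutation, so $\kappa/\sqrt M\to2$ in probability [11], [12].

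## V. Real-Time Prices and TLMP

The price in Theorem 2 uses hindsight. Call a pricing scheme *real-time* if its rates for interval $t$ depend only on the history up to $t$. We need one more assumption.

**(A3) No ties with generators.** Neither $G$ nor any $f_n$ has an affine piece whose slope equals an ESR bid.

**Theorem 3 (Real-time prices must be individual).** *Let $W\ge3$, assume (A1)–(A3), and fix any tie-breaking rule. There are $c,C>0$, independent of $T$, such that the following holds for every real-time scheme. With probability at least $1-Ce^{-cT}$, any two ESRs that receive the same price have a combined LOC of at least $cT$.*

The proof is in Appendix C. When two compatible ESRs are both partly charged, the rates that support their recent actions depend on whether the next large instruction is to charge or to discharge. A real-time scheme must commit before this is known.

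TLMP is a real-time scheme with $M$ prices that gives every ESR zero LOC under arbitrary forecast errors [1, Theorem 3]. Under the hypotheses of Theorem 3 and for large $T$, no real-time scheme achieves this with fewer prices.

## VI. Case Studies

The following examples are computed by hand.

### A. Two slow ESRs

Take the two lossless ESRs of the toy example in [8]. Each has $B=10$ and $r^C=r^D=4$, and their bids $(c^C,c^D)$ are $(5,9)$ and $(1,20)$. Let $W=3$, start both full, and let the forecasts produce the multipliers below.

| Intervals | Window multipliers | ESR 1 | ESR 2 | Final SOCs |
|---|---|---|---|---|
| 1–3 | $(15,14,14)$ | discharges 4, 4, 2 | idle | $(0,10)$ |
| 4 | $(25,50,22)$ | charges 4 | discharges 4 | $(4,6)$ |
| 5–6 | $(3,4,4)$ | charges 4, 2 | idle | $(10,6)$ |
| 7 | $(0.4,0.5,0.5)$ | idle | charges 4 | $(10,10)$ |

ESR 2 is never marginal, so the impossibility theorems of [1] and [3] do not apply. Yet ESR 1 could have taken over the cycle that ESR 2 performs in intervals 4 and 7. Every shared price therefore leaves an LOC of at least $4(19-4)=60$ for each repetition of the pattern.

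### B. Four fast ESRs

Take four fast lossless ESRs with bids $(5,9)$, $(3,12)$, $(1,20)$ and $(6,14)$. The first three are nested, while the first and the fourth are incompatible. Thus $\kappa=2$. Under the hypotheses of Corollary 1 and Theorem 3, this fleet needs two prices in hindsight and four in real time.

## VII. Conclusions

For generic linear bids and common efficiencies, and under the stated assumptions on offers, forecasts and ties, the amount of price discrimination that storage requires can be read from the fleet's parameters. It is $\kappa$ prices in hindsight and $M$ prices in real time. Using fewer costs an uplift that is linear in the horizon.

Theorem 1 of [1] remains applicable in cases that we do not cover, since it allows nonlinear bids and makes no distributional assumption. Our constant $c$ comes from the probability of particular forecast sequences and may be very small, so it should not be read as an estimate of daily uplifts. The corresponding count for unequal efficiencies or exact forecasts is left open.

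## Appendix

### A. Proof of Theorem 1

We first describe sets of window prices that force particular ESR actions. We then show that forecasts can produce these prices from any state.

In the two lemmas, the intervals of a window are numbered $1,\dots,W$. At positive prices, a best response never charges and discharges in the same interval, because reducing both actions raises the profit. We use this fact repeatedly.

Call $\lambda\in(0,\infty)^W$ *level* if its entries differ by less than $\min_iw_i$. The ESR bids divide $(0,\infty)$ into finitely many open gaps. Write $a\ll a'$ if $\xi^Da'-a/\xi^C>\max_iw_i$, so that buying at $a$ and selling at $a'$ is profitable for every ESR. For $p>0$ not equal to a bid, define the following subsets of $(0,\infty)^W$, called *signals*.

- $\mathsf{Sell}(p)$: $\lambda$ is level, its entries lie in the gap containing $p$, and $\lambda_1$ is strictly the largest.
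- $\mathsf{Buy}(p)$: the same, with $\lambda_1$ strictly the smallest.
- $\mathsf{Peak}$: $\lambda_1\ll\lambda_2$, and $\max_ic_i^D<\lambda_\tau<\lambda_1$ for all $\tau\ge3$.
- $\mathsf{Dip}$: $\lambda_2\ll\lambda_1\ll\lambda_3$.

There are finitely many signals, and each is nonempty and open. Choose $\delta>0$ so that each signal contains an open cube of half-width $\delta$, and so that $2\delta$ is less than every bid and every difference between two bids. Choose $\bar p>\max_ic_i^D+2\delta$ so that these cubes lie in $(0,\bar p)^W$. These are the constants in (A1).

**Lemma 1.** *Every best response of an ESR with initial SOC $E$ acts as follows in the binding interval.*

1. *Under $\mathsf{Sell}(p)$ or $\mathsf{Buy}(p)$, it does not discharge if $p<c^D$, and it does not charge if $p>c^C$.*
2. *Under $\mathsf{Sell}(p)$ with $p>c^D$, it discharges $\min(r^D,E)$. Under $\mathsf{Buy}(p)$ with $p<c^C$, it charges $\min(r^C,B-E)$.*
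3. *Under $\mathsf{Peak}$, an empty ESR charges at least $u$, and a full ESR with $r^D<B$ discharges at least $u$.*
4. *Under $\mathsf{Dip}$, a full ESR discharges at least $u$, and an empty ESR with $r^C<B\le r^D$ charges at least $u$.*

*Proof.* Let $\lambda$ be level, and suppose that a best response contains both charging and discharging. Choose a charging interval $\sigma$ and a discharging interval $\tau$ with only idle intervals between them. Reducing both actions by a small $\varepsilon>0$ is feasible. It raises the profit by

$$
\varepsilon\big(w-\xi^D\lambda_\tau+\lambda_\sigma/\xi^C\big)\ge\varepsilon\big(w-|\lambda_\tau-\lambda_\sigma|\big)>0 .
$$

So a best response moves in one direction only. If it discharges, it uses the intervals with price above $c^D$ in decreasing order of price. If it charges, it uses those with price below $c^C$ in increasing order. This proves 1 and 2.

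For 3 and 4, we show that an action smaller than $u$ can be improved. In each case the change is feasible for small $\varepsilon$ and is profitable by the definition of the signal.

- *$\mathsf{Peak}$, empty, $x_1<u$.* Then $y_2\le E_1=x_1<u$. Add $\varepsilon$ to $x_1$ and $y_2$.
- *$\mathsf{Peak}$, full, $r^D<B$, $y_1<u$.* Then $E_1,E_2\ge B-y_1-r^D>0$. Move $\varepsilon$ to $y_1$ from the first positive $y_\tau$ with $\tau\ge3$. If there is none, just add $\varepsilon$ to $y_1$.
- *$\mathsf{Dip}$, full, $y_1<u$.* Then $E_1>0$ and $x_2\le y_1<r^C$. Add $\varepsilon$ to $y_1$ and $x_2$.
- *$\mathsf{Dip}$, empty, $r^C<B\le r^D$, $x_1<u$.* Then $y_3\le E_2\le x_1+r^C<B\le r^D$. Add $\varepsilon$ to $x_1$ and $y_3$. ∎

**Lemma 2.** *Assume (A1), and let $\mathbf p\in[\delta,\bar p-\delta]^W$. There is $m>0$ with the following property. From any state, let $D^\circ$ be the total net injection of any collection of best responses to $\mathbf p$. If $\|D_t-D^\circ\|_1<m$, then every multiplier of (2) satisfies $\|\lambda-\mathbf p\|_\infty<\delta$. Such vectors $D^\circ$ exist and are bounded uniformly over states.*

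*Proof.* By (A1), $G$ has slopes on both sides of each $p_\tau$. Hence the maximizers of $p_\tau g-G(g)$ form a nonempty bounded set. All other resources have compact feasible sets with uniformly bounded outputs, which proves the last claim.

Let $m>0$ be a lower bound on the measures of the $2W$ sets

$$
\{g:G'(g)\in(p_\tau-\delta,p_\tau)\},\qquad\{g:G'(g)\in(p_\tau,p_\tau+\delta)\}.
$$

Write $D^\circ=g^\circ+z^\circ$, where $g^\circ$ is the output of the supply with cost $G$ and $z^\circ$ is the net injection of everything else. Similarly, write $D_t=g+z$ for an optimal plan of (2).

Adding the optimality inequalities for the best responses to $\lambda$ and to $\mathbf p$ gives $(\lambda-\mathbf p)\cdot(z-z^\circ)\ge0$. Since $\lambda_\tau\in\partial G(g_\tau)$ and $p_\tau\in\partial G(g^\circ_\tau)$, each product $(\lambda_\tau-p_\tau)(g_\tau-g_\tau^\circ)$ is nonnegative. If $|\lambda_\tau-p_\tau|\ge\delta$, one of the displayed sets lies between $g_\tau^\circ$ and $g_\tau$, so $|g_\tau-g_\tau^\circ|\ge m$. Therefore $\|\lambda-\mathbf p\|_\infty\ge\delta$ implies

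$$
m\|\lambda-\mathbf p\|_\infty\le(\lambda-\mathbf p)\cdot(g-g^\circ)\le(\lambda-\mathbf p)\cdot(D_t-D^\circ)\le\|\lambda-\mathbf p\|_\infty\|D_t-D^\circ\|_1 ,
$$

and hence $\|D_t-D^\circ\|_1\ge m$. ∎

Apply Lemma 2 to the centers of the cubes chosen above. We obtain $m>0$ and $R$ with the following property.

> **(S)** From every state, each signal is produced by all forecast vectors in some $\ell_1$-ball of radius $m$ inside $[-R,R]^W$.

**Step 1: misallocated cycles.** Fix an incompatible pair, labeled so that $w_1<w_2$. A pair of intervals $t<t'$ is a *misallocated cycle* if:

- ESR 2 discharges at least $u$ at $t$ and charges at least $u$ at $t'$;
- ESR 1 does not discharge at $t$ and does not charge at $t'$;
- $E_{1\tau}\ge u$ and $E_{2\tau}\le B_2-u$ for $t\le\tau<t'$.

We use the same name for the mirror image, in which charging and discharging are interchanged and each $E_i$ is replaced by $B_i-E_i$.

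Given such a cycle, transfer $u$ of both actions from ESR 2 to ESR 1. The new schedules satisfy (1), and the SOCs are unchanged outside $[t,t')$. The pair's total charging and total discharging in each interval are unchanged, so its total payment under any shared price is unchanged. Its bid-in cost falls by $u(w_2-w_1)$.

Transfers in disjoint time spans can be made together. By (3), if the dispatch contains $n$ misallocated cycles in disjoint spans, then

$$
\mathrm{LOC}_1(\pi)+\mathrm{LOC}_2(\pi)\ge n\,u\,(w_2-w_1)\quad\text{for every }\pi. \tag{4}
$$

**Step 2: forcing a misallocated cycle.** We give a sequence of at most $3K+2$ signals that produces one from any state. Fix $0<p_L<\min_ic_i^C$ and $p_H>\max_ic_i^D$. A superscript $K$ denotes $K$ repetitions. All intermediate prices are chosen different from every bid, and all claims about the dispatch follow from Lemma 1.

*Case 1: $c_1^D>c_2^D$.* Take $p\in(c_2^D,c_1^D)$ and use

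$$
\mathsf{Buy}(p_L)^K,\ \mathsf{Sell}(p),\ \mathsf{Buy}(p_L).
$$

Both ESRs fill. ESR 2 then discharges and recharges at least $u$, while ESR 1 stays full. The last two intervals form a misallocated cycle.

*Case 2: $c_1^C<c_2^C$.* Take $p\in(c_1^C,c_2^C)$. The sequence

$$
\mathsf{Sell}(p_H)^K,\ \mathsf{Buy}(p),\ \mathsf{Sell}(p_H)
$$

gives the mirror image.

*Case 3: neither holds.* Then $1\prec2$, so some ESR $h\in\{1,2\}$ is slow. Choose a signal $\mathsf X$ and a starting position as follows.

- If $r_h^D<B_h$, take $\mathsf X=\mathsf{Peak}$, with $h$ full and the other ESR empty.
- Otherwise $r_h^C<B_h\le r_h^D$. Take $\mathsf X=\mathsf{Dip}$, with $h$ empty and the other ESR full.

From this position, $\mathsf X$ makes the full ESR discharge at least $u$ and the empty ESR charge at least $u$.

Pick $p_-\in(c_2^C,c_1^C)$ and $p_+\in(c_1^D,c_2^D)$. The signals $\mathsf{Buy}(p_-)$ and $\mathsf{Sell}(p_+)$ move ESR 1 and leave ESR 2 idle. If the required position has ESR 1 empty and ESR 2 full, use

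$$
\mathsf{Buy}(p_L)^K,\ \mathsf{Sell}(p_+)^K,\ \mathsf X,\ \mathsf{Buy}(p_-)^K,\ \mathsf{Buy}(p_L).
$$

The first $2K$ signals reach that position. After $\mathsf X$ we have $E_1\ge u$ and $E_2\le B_2-u$. ESR 1 then fills while ESR 2 is idle. In the last interval ESR 2 charges at least $u$, and ESR 1, being full, does not charge. The interval of $\mathsf X$ and the last interval form a misallocated cycle.

For the opposite position, the mirror image is produced by

$$
\mathsf{Sell}(p_H)^K,\ \mathsf{Buy}(p_-)^K,\ \mathsf X,\ \mathsf{Sell}(p_+)^K,\ \mathsf{Sell}(p_H).
$$

By (S), forecasts can be chosen to repeat the appropriate sequence $\lfloor T/(3K+2)\rfloor$ times. Together with (4), this proves (a).

**Step 3: probability.** Enlarge $R$ so that (A2) applies. Let $v$ be the volume of an $\ell_1$-ball of radius $m$. Divide the horizon into $n=\lfloor T/(2\ell+3K+2)\rfloor$ blocks of length $2\ell+3K+2$.

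Call a block successful if its forecast vectors numbered $\ell+1,\dots,2\ell$ lie in $[-R,R]^W$, and the following vectors stay in this cube and produce the sequence of Step 2. By (A2) and (S), applied one interval at a time, a block succeeds with conditional probability at least

$$
q=\rho(\rho v)^{3K+2}>0,
$$

whatever happened before it. The number of successes therefore stochastically dominates a binomial variable with parameters $n$ and $q$. By the Chernoff bound, it is at least $qn/2$ except with probability at most $e^{-qn/8}$.

Apply (4) and take a union bound over the incompatible pairs. This proves (b), with $C$ chosen large enough to cover small $T$. ∎

### B. Proofs of Theorem 2 and Corollary 1

**Step 1: the inner ESR acts first.** Let $i\prec j$ be fast ESRs. We claim that in every binding interval $t$,

$$
y_{jt}>0\ \Rightarrow\ E_{it}=0,\qquad x_{jt}>0\ \Rightarrow\ E_{it}=B_i. \tag{5}
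$$

Suppose that the plan selected at $t$ has $y_{jt}>0$ and $E_{it}>0$. No ESR charges and discharges at once, so $E_{jt}<B_j$ and $y_{it}<B_i\le r_i^D$. Let $\tau$ be the first later interval of the window in which $i$ discharges or $j$ charges. Until then, $E_i>0$ and $E_j<B_j$.

Shift a small amount $\varepsilon$ of discharge at $t$ from $j$ to $i$. This preserves the power balance and lowers the binding-interval cost by $(\alpha_j-\alpha_i)\varepsilon>0$. There are three cases.

- If $\tau$ does not exist, the new plan is feasible and cheaper, which contradicts optimality.
- If $j$ charges at $\tau$, also shift $\varepsilon$ of that charge to $i$. This is feasible because $x_{i\tau}\le B_i-E_{i,\tau-1}<r_i^C$. Both SOCs are restored, and the total cost falls by $(w_j-w_i)\varepsilon>0$. This again contradicts optimality.
- Otherwise $i$ discharges at $\tau$. Shift $\varepsilon$ of that discharge to $j$, which is feasible because $y_{j\tau}\le E_{j,\tau-1}<r_j^D$. Both SOCs are restored and the total cost is unchanged. The binding-interval cost is lower, which contradicts merit-order tie-breaking.

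This proves the first implication. The second follows by interchanging charging with discharging and $E$ with $B-E$. The binding-interval saving is then $(\beta_i-\beta_j)\varepsilon>0$.

**Step 2: the price.** Label $S$ as $1\prec2\prec\dots\prec k$, so that $w_1<\dots<w_k$. By (5), no member of $S$ charges while another discharges.

We construct numbers $\phi_{it}$ backward in time, starting from $\phi_{i,T+1}=0$. Write $A_{it}=\alpha_i+\phi_{it}$ and $C_{it}=\beta_i+\phi_{it}$, so that $A_{it}-C_{it}=w_i$. We maintain

$$
0<\beta_k=C_{kt}\le\dots\le C_{1t}<A_{1t}\le\dots\le A_{kt}=\alpha_k, \tag{6}
$$

which holds at $T+1$. In interval $t$, let $h$ be the largest index of a member that is not idle, with $h=1$ if all are idle. Keep $\phi_{it}=\phi_{i,t+1}$ for $i\ge h$.

- If no member charges, set $A_{it}=A_{ht}$ for $i<h$, and set $\pi_t^D=\pi_t^C=A_{ht}/\xi^D$.
- If some member charges, set $C_{it}=C_{ht}$ for $i<h$, and set $\pi_t^D=\pi_t^C=\xi^CC_{ht}$.

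Both updates preserve (6), because the $w_i$ increase with $i$. In the first case, $s_t=A_{1t}$ and $b_t=A_{1t}/\xi>C_{1t}$. In the second, $b_t=C_{1t}$ and $s_t=\xi C_{1t}<A_{1t}$. Thus, for every $i\in S$:

- $s_t\le A_{it}$, with equality if $i$ discharges at $t$;
- $b_t\ge C_{it}$, with equality if $i$ charges at $t$;
- by (5) and (6), $\phi_{it}>\phi_{i,t+1}$ only if $E_{it}=0$, and $\phi_{it}<\phi_{i,t+1}$ only if $E_{it}=B_i$.

For any schedule $(x,y,E)$ of ESR $i$ satisfying (1), summation by parts gives

$$
\Pi_i=\phi_{i1}E_{i0}+\sum_{t=1}^T\Big((s_t-A_{it})y_t+(C_{it}-b_t)x_t+(\phi_{i,t+1}-\phi_{it})E_t\Big).
$$

By the three properties above, the realized dispatch maximizes every term of this sum. Hence $\mathrm{LOC}_i=0$. If $S$ is a single ESR, fast or slow, Step 2 applies without (5). This proves Theorem 2. ∎

**Proof of Corollary 1.** The relation $\prec$ partially orders the fast ESRs. Two of them are incomparable exactly when one bids higher on both sides, so the largest antichain has size $L$. Dilworth's theorem [13] states that a finite partial order can be partitioned into as many chains as its largest antichain has elements. Apply Theorem 2 to each of these $L$ chains and to each slow ESR. This uses at most $\kappa$ prices.

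Conversely, the slow ESRs together with a largest antichain form $\kappa$ pairwise incompatible ESRs. With fewer than $\kappa$ prices, two of them share a price, and Theorem 1(b) applies. ∎

### C. Proof of Theorem 3

Incompatible pairs are covered by Theorem 1(b). It remains to treat fast ESRs $1\prec2$. We need to produce partial actions as well as signals.

**Lemma 3.** *Assume (A1) and (A3), and let $h$ be a fast ESR. There are $m>0$ and $R$ with the following property. From every state in which $h$ is full, there is an $\ell_1$-ball of radius $m$ in $[-R,R]^W$ such that, for every forecast vector in the ball,*

- *all multipliers have their entries within $2\delta$ of $c_h^D$, and*
- *every optimal plan discharges $h$ by between $B_h/3$ and $2B_h/3$ in the binding interval.*

*The same holds with "empty", $c_h^C$ and "charges" in place of "full", $c_h^D$ and "discharges".*

*Proof.* Fix a state with $h$ full. Consider level vectors $\mathbf p$ with $p_1=c_h^D$ and with distinct entries $p_2,\dots,p_W\in(c_h^D-\delta,c_h^D)$. The best responses of $h$ discharge any amount in $[0,B_h]$ in interval 1 and do nothing else. Every other ESR has a unique best response, by the first part of the proof of Lemma 1.

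The maximum profit of each generator, and that of the supply with cost $G$, is a finite convex function of $(p_2,\dots,p_W)$ on this open set. Such functions are differentiable almost everywhere. Choose a point at which all of them are differentiable. The best responses of each of these resources then agree in intervals $2,\dots,W$. If two differed in interval 1, the resource's cost would have an affine piece of slope $c_h^D$, contrary to (A3). So every resource other than $h$ has a unique best response.

Let $D^\circ$ be the total net injection of these best responses when $h$ discharges $B_h/2$. For the forecast $D^\circ$, the vector $\mathbf p$ is a multiplier. The power balance then determines the action of $h$, so the optimal plan is unique.

Use the power balance to eliminate $g_\tau$ from (2). The objective is continuous in the plan and the forecast. The feasible set is a nonempty bounded polyhedron in which only the right-hand side depends on the state, so it varies continuously with the state. By Berge's maximum theorem, for nearby states and forecasts, all optimal plans discharge $h$ by between $B_h/3$ and $2B_h/3$.

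We also need the multipliers to stay near $\mathbf p$. By the same theorem, the best responses of the other resources to $\mathbf p$ are continuous at the chosen state. So from nearby states in which $h$ is full, some collection of best responses has total injection close to $D^\circ$. Lemma 2 then gives $\|\lambda-\mathbf p\|_\infty<\delta$ for all sufficiently close states and forecasts.

The states in which $h$ is full form a compact set. A finite subcover gives uniform values of $m$ and $R$. The charging case is identical, with $p_1=c_h^C$ and the later entries slightly above $c_h^C$. ∎

Let $\pi$ be the real-time price given to ESR 1. Take $p_L,p_H,p_+$ as in Appendix A, and put $\eta=\min(B_1,B_2)/3$. Consider four consecutive intervals $t_0,\dots,t_3$ with the following actions.

- At $t_0$, the signal $\mathsf{Buy}(p_L)$ fills both ESRs.
- At $t_1$, ESR 2 discharges between one third and two thirds of its capacity, as in Lemma 3.
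- At $t_2$, the signal $\mathsf{Sell}(p_+)$ empties ESR 1 and leaves ESR 2 idle.
- At $t_3$, ESR 1 charges between one third and two thirds of its capacity, as in Lemma 3. All window prices lie strictly between the bids of ESR 2, so ESR 2 is idle.

Because the scheme is real-time, the number $Z=s_{t_1}-b_{t_3}$ is fixed before the next interval $t_4$. We prescribe the signal at $t_4$ according to $Z$.

*If $Z\ge(w_1+w_2)/2$,* prescribe $\mathsf{Sell}(p_H)$, which empties both ESRs. ESR 2 could instead move $\eta$ of its discharge from $t_4$ to $t_1$. ESR 1 could charge $\eta$ more at $t_3$ and discharge $\eta$ more at $t_4$. At the price $\pi$, their combined gain is

$$
\eta(s_{t_1}-s_{t_4})+\eta(s_{t_4}-b_{t_3}-w_1)=\eta(Z-w_1).
$$

*If $Z<(w_1+w_2)/2$,* prescribe $\mathsf{Buy}(p_L)$, which fills both ESRs. ESR 2 could instead discharge $\eta$ less at $t_1$ and charge $\eta$ less at $t_4$. ESR 1 could move $\eta$ of its charge from $t_3$ to $t_4$. Their combined gain is

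$$
\eta(w_2-s_{t_1}+b_{t_4})+\eta(b_{t_3}-b_{t_4})=\eta(w_2-Z).
$$

Every action and SOC changed by these deviations lies between one third and two thirds of the relevant capacity, and it changes by $\eta$. Both ESRs are fast, so the deviations satisfy (1). They also leave the SOCs at the end of $t_4$ unchanged. Each disjoint occurrence of this five-interval pattern therefore adds at least $\eta(w_2-w_1)/2$ to the lower bound on $\mathrm{LOC}_1(\pi)+\mathrm{LOC}_2(\pi)$.

By (S) and Lemma 3, each of the five steps is produced by a ball of forecast vectors that has a fixed radius, lies in a fixed cube, and is determined by the preceding history. Step 3 of Appendix A thus applies, with constants that do not depend on the scheme. It gives $\mathrm{LOC}_1(\pi)+\mathrm{LOC}_2(\pi)\ge cT$ with probability at least $1-Ce^{-cT}$. A union bound over all pairs completes the proof. ∎
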